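# Econometrics for Unknown Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to recover a bidder's value from one sequence of play in a repeated auction, without assuming equilibrium or vanishing regret and without knowing the bidder's algorithm. Our behavioral assumption is that the algorithm uses its private reports of clicks and costs only through its realized payoff. For reports with Gaussian noise, we prove that any test that detects, at level $p$, a reaction of the bids to the reports can be converted into a confidence set for the value. The set is valid for every such algorithm and has width of order $1/\sqrt{\log(1/p)}$. We also determine the identified set of a no-regret learner in this model. It is a single point if the algorithm draws unbounded information from its payoffs, and otherwise it is the rationalizable interval of Nekipelov, Syrgkanis and Tardos. For the generalized second price auction with integer clicks, one explicit estimator recovers the value of every bandit learner with small adaptive regret at the optimal rate $T^{-1/2}$. As a consequence, regret and welfare can be measured from the data.

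## 1 Introduction

Empirical work on auctions usually infers values by assuming that bids are optimal and inverting the optimality condition [4, 11]. This is hard to justify when bids are set by algorithms that keep adjusting to each other.

Nekipelov, Syrgkanis and Tardos [26] replaced optimality with a guarantee that learning algorithms provide. Their *rationalizable set* consists of the pairs $(v,\epsilon)$ such that the observed bids have regret at most $\epsilon$ for a player with value $v$. They proposed this inference as a step toward two further goals: testing models of learning on auction data, and measuring the efficiency of real auctions.

Both goals require knowing which pair $(v,\epsilon)$ is the true one, and regret inequalities cannot in general tell. If the player's regret is negative, an interval of values remains, however long we observe. If it is positive and unknown, every value remains. Both cases are relevant in the data of [26], where the smallest rationalizable error is non-positive for about 30% of the listings and ranges up to about 40% for the others. The usual response is to select the value with the smallest regret [14, 26]. This gives only a lower bound on the true regret.

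In this paper we use a different property of learning algorithms. An online learning algorithm is fed a payoff, here $v\cdot\text{clicks}-\text{cost}$. It therefore cannot distinguish one extra click from a saving of $v$. Clicks and costs fluctuate at random, so the value should be visible as the rate at which the two kinds of fluctuation offset each other in later bids. The difficulty is that we see a single trajectory. The algorithm may depend on its whole history in an arbitrary way, it need never face the same situation twice, and its opponents react to it.

**Our contribution.** We show that the value can be recovered nonetheless, and we determine exactly when.

Our main result (Theorem 1) reduces estimating the value to detecting that the player learns. Suppose the reports have Gaussian noise with condition number at most $\kappa$, and the value is one of $M$ possibilities, such as the multiples of a penny. Take any test, of level $p$, of the hypothesis that the bids ignore the reports. From it we construct a set that contains the value with probability at least $1-\alpha$, for every algorithm and any behavior of the opponents. Whenever the test rejects, the set has diameter less than
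$$\sqrt{\frac{32\,\kappa\,\log(M/\alpha)}{\log(1/p)}}.$$
The bound involves neither the horizon nor any property of the algorithm.

We then solve the identification problem for no-regret learners in this model (Theorem 2). Let $K_T$ be the information that the first $T$ bids carry about the realized payoffs. If $K_T\to\infty$, one trajectory refutes each false value, with no appeal to regret. If $K_T$ stays bounded, no method can refute a value that is rationalizable with zero regret.

Next we give explicit estimators. In the generalized second price auction with Poisson traffic, a single estimator has error $O(T^{-1/2})$ for every algorithm with a weak adaptive regret guarantee (Theorem 3). For gradient learners with Gaussian reports, a ratio of two sums attains the same rate whatever the step sizes and the regularizer (Theorem 4). The rate is optimal for adaptive learners even when the algorithm is known (Theorem 5). Section 6 applies these estimates to regret and welfare.

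The results have limits. The analyst must know the distribution of the reports, as in the model of [26], where all auction parameters are observed. Theorems 1 and 2 are proved for Gaussian reports and fail for arbitrary algorithms when clicks are integers. We do not claim that the set in Theorem 1 can be computed efficiently. The constant in Theorem 3 is exponential in the learner's adaptation time, and we show that this is unavoidable.

**Further Related Work.** Nisan and Noti evaluate the minimum-regret estimate experimentally and propose a smoothed version [28, 29]. Noti and Syrgkanis [30] combine regret-based estimates with fitted update rules. Lomys and Magnolfi [21] obtain set estimates under no regret in games with private information. Hartline [14] surveys the area. In these works the value is inferred from the quality of the player's decisions.

Abdel Sadek et al. [1] show that the actions of a no-regret learner do not by themselves determine its rewards. Zhang et al. [35] recover the utilities of arbitrary no-regret learners by intervening with payments and signals. Passive methods for learning from a learner assume a known algorithm or a structured family of algorithms [12, 17, 32, 34]. Our analyst is passive and the algorithm is unknown. What we use instead is that the analyst sees the components of the payoff.

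Several of our tools are classical. The ratio in Theorem 4 adapts the Gaussian single-index argument of Brillinger [6] and Li and Duan [20], with an Anderson–Rubin confidence set [3]. Our validity arguments condition as in the conditional randomization test [7]. The mean of $K_T$ is a directed information [23]. The key inequality is Nelson's hypercontractivity theorem [27]. Its use for small sets goes back to Ahlswede and Gács [2], and related data-processing inequalities give communication bounds for estimating correlations [13]. The deletion process in Theorem 1 is modeled on the computation of the core of a graph [24]. Theorem 3 uses the importance weights of off-policy evaluation [33], applied to the feedback in place of the policy.

## 2 Payoff-Based Learning and Point Inference

We focus on one player, with a fixed value $v\in[0,1]$ and a set $B$ of at least two bids. The set $B$ is finite, except in Section 5.2. In period $t$ the player chooses a bid $b_t$. At the same time the market chooses a state $s_t$ in a standard Borel space, which lists the other bids and the auction parameters. The *record* is $H_t=(s_1,b_1,\dots,s_t,b_t)$.

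The player then receives a *report* $X_t=(x_t,c_t)\in\mathbb R^2$ of clicks and cost, drawn with fresh randomness from a distribution $Q_t=Q(\cdot\mid b_t,s_t)$. For a candidate value $w$ we write
$$U_t(w)=w\,x_t-c_t .$$
The analyst knows the kernel $Q$ and observes the record and the reports. For a given horizon $T$ we write $X=(X_1,\dots,X_T)$ and $U(w)=(U_1(w),\dots,U_T(w))$.

**Assumption 1.** Given the past, $b_t$ and $s_t$ are drawn independently from kernels
$$\pi_t\big(\cdot\mid H_{t-1},U_1(v),\dots,U_{t-1}(v)\big)\qquad\text{and}\qquad \omega_t(\cdot\mid H_{t-1}).$$

We call $\pi$ the *algorithm* and $\omega$ the *market*. Both are unknown. The assumption is in force throughout, and $\mathbb P$ denotes the resulting law of the data.

**Remark.** The algorithm may have any memory and private randomness, may see the whole record, and may be tailored to $v$. Bandit algorithms satisfy the assumption. So does Q-learning, whether or not it ends up colluding. Gradient methods satisfy it when $X_t$ reports noisy slopes of clicks and cost. The assumption excludes rules that use the cost separately, such as budget pacing.

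Let $P(b,s)\in[0,1]$ and $C(b,s)$ be the click probability and the expected cost per query, with $C$ bounded, and let $u(b,s;w)=wP(b,s)-C(b,s)$. The regret at value $w$ is
$$\epsilon_T(w)=\max_{b\in B}\frac1T\sum_{t=1}^T\big(u(b,s_t;w)-u(b_t,s_t;w)\big).$$
The rationalizable set of [26] is the epigraph of $\epsilon_T$. The values that are rationalizable with vanishing regret form the interval
$$\mathcal{NR}_0=\{w\in[0,1]:\limsup_T\epsilon_T(w)\le0\}.$$
Since $\epsilon_T$ is 1-Lipschitz, $\mathcal{NR}_0$ contains a neighborhood of $v$ in $[0,1]$ whenever $\limsup_T\epsilon_T(v)<0$.

For a fixed record $H_T$, let $\mathbf Q=Q_1\otimes\dots\otimes Q_T$. The analyst knows this measure. It would be the conditional law of $X$ given the record if the bids ignored the reports.

**Lemma 1.** *Given $H_T$ and $U(v)$, the conditional law of $X$ is $\mathbf Q(\cdot\mid U(v))$.*

*Proof.* In each period draw only $U_t(v)$, from its distribution under $Q_t$. This is enough to run the algorithm and the market. At the end, draw each $X_t$ independently from $Q_t(\cdot\mid U_t(v))$. This produces the law $\mathbb P$. ∎

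**Definition 1 (Information).** Let
$$\ell_T=\prod_{t=1}^T\pi_t\big(b_t\mid H_{t-1},U_1(v),\dots,U_{t-1}(v)\big),\qquad f_T=\frac{\ell_T}{\mathbb E_{\mathbf Q}[\ell_T]},$$
with $f_T=0$ if the denominator vanishes. The *information used* by the player is $K_T=\log f_T$.

The function $f_T$ depends on the reports only through $U(v)$, and its definition does not involve the market. To interpret it, define the *blind twin* of the player as the algorithm $\bar\pi_t(\cdot\mid H_{t-1})=\mathbb P(b_t=\cdot\mid H_{t-1})$, which ignores payoffs. Let $\bar{\mathbb P}$ be the law of the data when the twin faces the same market, and let $\mathcal G_T=\sigma(H_T,X_1,\dots,X_T)$.

**Lemma 2.** *Under $\mathbb P$, the law of $X$ given $H_T$ has density $f_T$ with respect to $\mathbf Q$. On $\mathcal G_T$ we have $d\mathbb P/d\bar{\mathbb P}=f_T$. The limit $K_\infty=\lim K_T\in(-\infty,\infty]$ exists $\mathbb P$-almost surely, and the restriction of $\mathbb P$ to $\{K_\infty<\infty\}$ is absolutely continuous with respect to $\bar{\mathbb P}$.*

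*Proof.* Let $\Omega$ be the measure on records given by counting measure on the bids and the kernels $\omega_t$ on the states. The law of $(H_T,X)$ is $\ell_T\,d\mathbf Q\,d\Omega$, which gives the first claim.

Under $\mathbb P$, the variables $b_t$ and $s_t$ are independent given $H_{t-1}$, with laws $\bar\pi_t$ and $\omega_t$. So the record has the same law under $\mathbb P$ and $\bar{\mathbb P}$. Under $\bar{\mathbb P}$ the law of $X$ given the record is $\mathbf Q$, which gives the second claim. The rest is the Lebesgue decomposition for likelihood ratio martingales [10, Section 4.3]. ∎

Comparing the kernels of the two laws gives $K_T=\sum_{t\le T}\log(\pi_t/\bar\pi_t)$, evaluated at the observed bids. Thus $K_T$ measures how much better the bids are predicted when the payoffs are known. For a deterministic algorithm it is the total surprise of an observer who sees only the record.

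## 3 Reports in Sponsored Search Auctions

We use the batch model of [26]. In period $t$ the bids are fixed and each query has parameters $\theta$, including scores and reserves, drawn from an observed distribution $D^t$. This distribution may depend on the past record. The generalized second price auction ranks the ads by score times bid. Advertiser $i$ is clicked with a probability $P_i(\vec b;\theta)$ that depends on his position, and he then pays the smallest bid $c_i(\vec b;\theta)$ that keeps this position.

We complete the model by assuming that the number of queries in a period is Poisson with mean $\Lambda$, and that a query yields at most one click. By the coloring theorem [18], the prices of the clicks of different advertisers then form independent Poisson processes. The process of advertiser $i$ has intensity
$$\nu_t(dc)=\Lambda\,\mathbb E_{\theta\sim D^t}\big[P_i(\vec b^{\,t};\theta)\,\mathbf 1\{c_i(\vec b^{\,t};\theta)\in dc\}\big].$$
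His report is the number of points of this process and their sum.

Suppose each opponent bids as a function of the record and his own reports. The joint density of the reports given the record is then a product over advertisers. So the reports of $i$ say nothing further about the next bids of the others, which is the condition on the market in Assumption 1.

**Large Batches.** The covariance matrix of the report is $\int(1,c)^\top(1,c)\,\nu_t(dc)$. It is nonsingular as soon as the price varies within the period. For large $\Lambda$ the report is approximately Gaussian, which motivates our first model of the noise.

**Assumption 2.** Each $Q_t$ is a Gaussian distribution $N(m_t,\Sigma_t)$, where $\Sigma_t$ is positive definite with condition number at most $\kappa$.

**Exact Clicks.** Our second model needs no approximation. For a distribution $\mu$ on $\mathbb R^2$, let $\mu_{a,y}$ be its translate by $a$ clicks and $y$ units of cost.

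**Assumption 3.** There are a distribution $\mu$ with bounded support and a constant $\eta>0$ such that $Q(\cdot\mid b,s)\ge\eta\,\mu_{a,y}$ for all $b$ and $s$, all $a\in\{0,1\}$ and all $y\in[-1,2]$.

**Lemma 3.** *The Poisson model satisfies Assumption 3 if, for some $\beta>0$, every intensity $\nu_t$ is at least $\beta$ times Lebesgue measure on a fixed interval $I=[c_-,c_+]$ with $0\le c_-<c_+$.*

*Proof.* The part of $Q_t$ with exactly $k$ clicks gives the cost the measure $e^{-\nu_t(\mathbb R)}\nu_t^{*k}/k!$. This dominates the measure with density $e^{-\Lambda}\beta^k\mathbf 1_I^{*k}/k!$. For $k\ge2$ that density is continuous and positive on $(kc_-,kc_+)$.

Choose $n\ge2$ and $c_0$ such that $[c_0-1,c_0+3]\subset((n+1)c_-,\,nc_+)$. The densities for $k=n$ and $k=n+1$ have a positive lower bound on $[c_0-1,c_0+3]$. Take $\mu=\delta_n\otimes\mathrm{Unif}[c_0,c_0+1]$. ∎

**Remark.** The condition of the lemma holds, for example, if at every bid the advertiser has a chance, bounded away from zero, of being clicked at a random reserve price whose density is bounded below on $I$. Gaussian reports satisfy Assumption 3, with $\mu$ uniform on $[0,1]^2$, if their means are bounded and their eigenvalues are bounded above and away from zero.

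## 4 Properties of the Identified Set

Throughout this section we impose Assumption 2. We use the two-function form of Nelson's theorem [27], [31, Chapter 11]. If $(Z_t,Y_t)_{t\le T}$ are independent pairs of jointly Gaussian standard variables with correlation $\rho\in[0,1]$, then
$$\mathbb E[F(Z)G(Y)]\le\|F(Z)\|_{1+\rho}\,\|G(Y)\|_{1+\rho}.\tag{1}$$

**Lemma 4.** *Fix a record. Let $|w-w'|\ge\delta>0$ and $\gamma=\delta^2/(16\kappa)$. If $F\ge0$ is a function of $U(w)$ and $G\ge0$ is a function of $U(w')$, then*
$$\mathbb E_{\mathbf Q}\big[(FG)^{(1+\gamma)/2}\big]\le\big(\mathbb E_{\mathbf Q}[F]\;\mathbb E_{\mathbf Q}[G]\big)^{(1+\gamma)/2}.$$

*Proof.* Let $Z_t$ and $Z'_t$ be the standardized versions of $U_t(w)$ and $U_t(w')$, and let $\rho_t$ be their correlation. Put $e=(w,-1)$, $e'=(w',-1)$ and $\|e\|_t^2=e\Sigma_te^\top$. Then
$$1-\rho_t^2=\min_r\frac{\|e-re'\|_t^2}{\|e\|_t^2}\ge\frac1\kappa\min_r\frac{|e-re'|^2}{|e|^2}=\frac{|e|^2|e'|^2-\langle e,e'\rangle^2}{\kappa\,|e|^2|e'|^2}\ge\frac{\delta^2}{4\kappa}=4\gamma .$$
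So $|\rho_t|\le\rho:=\sqrt{1-4\gamma}$.

We can realize $Z'_t$ as $\rho_t/\rho$ times a standard variable $Y_t$ that is $\rho$-correlated with $Z_t$, plus independent Gaussian noise. Conditional expectation given $Y$ contracts norms, so (1) holds with $Z'$ in place of $Y$.

Finally, $\gamma=(1-\rho^2)/4\le(1-\rho)/(1+\rho)$, which means that $1+\rho\le2/(1+\gamma)$. Hence (1) holds with norms of order $2/(1+\gamma)$. Apply it to $F^{(1+\gamma)/2}$ and $G^{(1+\gamma)/2}$. ∎

A first consequence concerns identification in the classical sense, where the law of the data is known. Call an algorithm a *bandit algorithm* if it depends only on its own past bids and payoffs.

**Corollary 1.** *Suppose the player uses a bandit algorithm that has sublinear expected regret in every bandit problem with Gaussian payoffs. Then no player with a different value, using any algorithm in any market, generates the same law of the data.*

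*Proof.* Suppose a player with value $w\ne v$ does. By Lemma 2, for almost every record, $f_T$ agrees $\mathbf Q$-almost everywhere with a function of $U(w)$. Applying Lemma 4 to the indicator of $S=\{f_T>r\}$ gives $\mathbf Q(S)\le\mathbf Q(S)^{1+\gamma}$, so $\mathbf Q(S)\in\{0,1\}$. Hence $f_T=1$ and $\mathbb P=\bar{\mathbb P}$.

Now compare the densities of these two laws with respect to $d\mathbf Q\,d\Omega$. Since $U(v)$ has a positive density on $\mathbb R^T$, for each bid sequence $\ell_T$ is almost everywhere constant as a function of the payoffs. The bids therefore have the same law in all Gaussian bandit problems. This rules out sublinear regret in two problems with different unique best bids. ∎

The analyst sees one trajectory and not its law. The rest of the section deals with this harder problem.

### 4.1 From Evidence of Learning to a Confidence Set

**Definition 2 (Test of Learning).** A *test of learning of level $p$* assigns to each record $H_T$, measurably, a set $A\subset(\mathbb R^2)^T$ with $\mathbf Q(A)\le p$. It *rejects* if $X\in A$.

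The test may be built from any statistic, for example the correlation between reports and later bid changes, or the likelihood of a possibly wrong model of the algorithm.

**Theorem 1.** *Let $\mathcal V\subset[0,1]$ have $M$ elements, let $\alpha,p\in(0,1)$, and let $A$ be a test of learning of level $p$. There is a set $\mathcal C=\mathcal C(H_T,X)\subset\mathcal V$ such that, for every algorithm, every market and every $v\in\mathcal V$:*

*(i) $\mathbb P(v\in\mathcal C)\ge1-\alpha$;*

*(ii) almost surely on the event that the test rejects,*
$$\operatorname{diam}\mathcal C<\delta:=\sqrt{\frac{32\,\kappa\,\log(M/\alpha)}{\log(1/p)}}.$$

**Remark.** Some evidence of learning is needed. The law of the blind twin is compatible with every value, so under it any valid set contains each value with probability at least $1-\alpha$. The set $\mathcal C$ may be empty, in which case its diameter is zero and the model is rejected at level $\alpha$.

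*Proof.* We may assume $\delta\le1$, since otherwise $\mathcal C=\mathcal V$ works. Fix the record. For every possible report sequence $\mathbf x$ we define decreasing sets of surviving values, starting from $\mathcal C_0(\mathbf x)=\mathcal V$. The sequences that are unresolved at step $k$ are
$$A_k=\{\mathbf x\in A:\operatorname{diam}\mathcal C_k(\mathbf x)\ge\delta\}.$$
For $\mathbf x\notin A_k$ we put $\mathcal C_{k+1}(\mathbf x)=\mathcal C_k(\mathbf x)$. For $\mathbf x\in A_k$ we delete the values under which it is unlikely to be unresolved:
$$\mathcal C_{k+1}(\mathbf x)=\big\{w\in\mathcal C_k(\mathbf x):\ \mathbf Q\big(A_k\mid U(w)\big)(\mathbf x)>\alpha\big\}.$$
The conditional laws are explicit Gaussian kernels, so these sets are defined everywhere and are jointly measurable in the record and $\mathbf x$. The sets $A_k$ decrease. Let $\mathcal C=\bigcap_k\mathcal C_k$.

(i) Let $\tau$ be the first $k$ with $\mathbf Q(A_k\mid U(v))\le\alpha$, or $\infty$ if there is none. It is a function of $H_T$ and $U(v)$. If $v$ is deleted at step $k$, then $k\ge\tau$ and $X\in A_k\subset A_\tau$. By Lemma 1, on $\{\tau=j\}$ the conditional probability of deletion given $H_T$ and $U(v)$ is at most $\mathbf Q(A_j\mid U(v))\le\alpha$. On $\{\tau=\infty\}$ it is zero.

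(ii) Since $\mathcal V$ is finite, $A_\infty=\bigcap_kA_k$ is the set of $\mathbf x\in A$ with $\operatorname{diam}\mathcal C(\mathbf x)\ge\delta$. Let $q=\mathbf Q(A_\infty)\le p$, and put
$$S_w=\big\{\mathbf x:\mathbf Q(A_\infty\mid U(w))(\mathbf x)\ge\alpha\big\}.$$
The set $S_w$ is determined by $U(w)$, and $\mathbf Q(S_w)\le q/\alpha$ by Markov's inequality.

If $\mathbf x\in A_\infty$ and $w\in\mathcal C(\mathbf x)$, then $\mathbf Q(A_k\mid U(w))(\mathbf x)>\alpha$ for every $k$, so $\mathbf x\in S_w$. Hence $A_\infty$ is covered by the sets $S_w\cap S_{w'}$ with $|w-w'|\ge\delta$. Apply Lemma 4 to their indicators. Our choice of $\delta$ gives $p^\gamma=\alpha^2/M^2$, and $\gamma\le1$, so
$$q\le\binom M2\Big(\frac q\alpha\Big)^{1+\gamma}\le\frac{M^2p^\gamma}{2\alpha^2}\,q=\frac q2 .$$
Thus $q=0$. By Lemma 2 the law of $X$ given the record is absolutely continuous with respect to $\mathbf Q$, so $\mathbb P(X\in A_\infty)=0$. ∎

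### 4.2 Characterization of the Identified Set

We now consider an infinite trajectory. An algorithm is *no-regret for $w$* if a player with value $w$ who uses it has $w\in\mathcal{NR}_0$ almost surely in every market.

**Definition 3 (Refutation).** An event *refutes* $w$ if it has probability zero for every player with value $w$ and a no-regret algorithm, in every market. It *strongly refutes* $w$ if this holds for every algorithm.

The method of [26] uses the event $\{w\notin\mathcal{NR}_0\}$, which refutes $w$ by definition.

**Theorem 2.** *Let the data be generated by any algorithm with value $v$ in any market, and let $w\ne v$.*

*(i) There is an event, depending only on $(\pi,v,w)$, that strongly refutes $w$ and occurs almost surely on $\{K_\infty=\infty\}$.*

*(ii) If $E$ strongly refutes $w$, then $\mathbb P(E,\ K_\infty<\infty)=0$. If $E$ refutes $w$, then $\mathbb P(E,\ K_\infty<\infty,\ w\in\mathcal{NR}_0)=0$.*

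*In this sense the identified set of a no-regret learner is $\{v\}$ when $K_\infty=\infty$, and is $\mathcal{NR}_0$ when $K_\infty<\infty$.*

*Proof.* (i) Let $g_T=\mathbb E_{\mathbf Q}[f_T\mid U(w)]$, and let $E$ be the event that $f_T/g_T\to\infty$, with the convention $0/0=0$. For any player with value $w$, Lemma 1 shows that $f_T/g_T$ has expectation at most 1. By Fatou's lemma, $E$ strongly refutes $w$.

Next we show that $g_T/f_T$ converges under $\mathbb P$. We have $g_T=\bar{\mathbb E}[f_T\mid\mathcal U_T]$, where $\mathcal U_T=\sigma(H_T,U_1(w),\dots,U_T(w))$. So $g_T$ is a $\bar{\mathbb P}$-martingale for $(\mathcal U_T)$. Under $\bar{\mathbb P}$ the data of period $T+1$ depend on $\mathcal G_T$ only through $H_T$, so it is also a martingale for $(\mathcal G_T)$. For $G\in\mathcal G_T$,
$$\mathbb E\Big[\frac{g_{T+1}}{f_{T+1}};G\Big]=\bar{\mathbb E}[g_{T+1};G,f_{T+1}>0]\le\bar{\mathbb E}[g_{T+1};G,f_T>0]=\mathbb E\Big[\frac{g_T}{f_T};G\Big].$$
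Thus $g_T/f_T$ is a nonnegative $\mathbb P$-supermartingale, and it converges almost surely.

Now apply Lemma 4 with $\delta=|v-w|$ to $f_T$ and $g_T$:
$$\mathbb E\Big[f_T^{\gamma}\,(g_T/f_T)^{(1+\gamma)/2}\Big]=\bar{\mathbb E}\big[(f_Tg_T)^{(1+\gamma)/2}\big]\le1 .$$
By Fatou's lemma the quantity inside the left expectation has a finite lower limit almost surely. On $\{f_T\to\infty\}$ the limit of $g_T/f_T$ must therefore be zero, so $E$ occurs.

(ii) The blind twin ignores payoffs, so $\bar{\mathbb P}$ is the law of a player with value $w$. If $E$ strongly refutes $w$, then $\bar{\mathbb P}(E)=0$, and Lemma 2 gives the first claim.

For the second claim we make the twin no-regret by the familiar device of following a script until regret appears (see [25]). Let $G=\{w\in\mathcal{NR}_0\}$. Choose $t_1<t_2<\cdots$ with
$$\bar{\mathbb P}\Big(G,\ \sup_{t\ge t_k}\epsilon_t(w)>1/k\Big)\le2^{-k}.$$
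Put $r_t=1/k$ for $t_k\le t<t_{k+1}$, and $r_t=1$ for $t<t_1$. Let $G_n=\{\epsilon_t(w)\le r_t\text{ for all }t\ge n\}$. By the Borel–Cantelli lemma, the sets $G_n$ cover $G$ up to a $\bar{\mathbb P}$-null set.

Consider the algorithm that draws $n\ge1$ with probability $2^{-n}$ and follows the blind twin until the first $t\ge n$ with $\epsilon_t(w)>r_t$. From then on it runs exponential weights on the utilities $u(\cdot,s_t;w)$, which has vanishing regret almost surely [8, Chapter 4]. This algorithm is no-regret for $w$, whether or not it switches. In the true market its law $\mathbb P'$ satisfies $\mathbb P'(E)\ge2^{-n}\,\bar{\mathbb P}(E\cap G_n)$ for every $n$. If $E$ refutes $w$, then $\mathbb P'(E)=0$ and so $\bar{\mathbb P}(E\cap G)=0$. Lemma 2 completes the proof. ∎

**Remark.** The analyst need not know $\pi$. Take any countable list of pairs $(\pi^j,v^j)$, such as all computer programs with rational values. The union of the events in (i) over all $j$ with $v^j\ne w$ still strongly refutes $w$. If the truth is on the list and $K_\infty=\infty$, then almost surely $v$ is the only listed value not refuted in this way.

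For a finite horizon, the test $\{\sum_jf_T^j/(j(j+1))\ge e^K\}$ has level $e^{-K}$. If the truth is the $j$-th pair, it rejects once $K_T\ge K+\log(j(j+1))$. Theorem 1 then locates the value to within $O(\sqrt{\kappa\log(M/\alpha)/K})$.

**Remark.** The proofs in this section also apply to a vector of values in the Euclidean unit ball, with one coordinate of the report for each. They do not extend to integer clicks, because then $U_t(v)\equiv U_t(w)$ modulo $|v-w|$. An algorithm that reads only this residue can use unbounded information and behave identically at the two values. We show next that a weak performance guarantee removes this obstacle.

## 5 Inference for the Value

In this section $v$ is any real number in $[0,1]$.

### 5.1 Learners with Adaptive Regret

We impose Assumption 3, so the results apply to the exact Poisson model. Split the bids into two nonempty classes and let $\iota(b)\in\{0,1\}$ be the class of $b$. Split the $T=JL$ periods into consecutive windows $I_1,\dots,I_J$ of length $L$.

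In the *trial with advantage $d$*, the algorithm is given the payoff $v\xi_t-\zeta_t+d\,\iota(b_t)$ in period $t$, where the $(\xi_t,\zeta_t)$ are independent draws from $\mu$. The market continues to follow its kernels. This is a bandit problem in which class 1 is better by $d$. The trial is hypothetical, and the analyst never runs it.

**Definition 4 (Adaptive Learner).** The algorithm is *$L$-adaptive* if, for every window, every history before it, and every $d$ with $1\le|d|\le2$, its expected regret in a trial run during that window is at most $L/4$.

Here the expected regret is $|d|$ times the expected number of bids in the worse class.

**Remark.** This is a weak form of adaptive regret [16], the guarantee used to study learning in changing games [22]. For large $L$ it holds for any algorithm with sublinear worst-case bandit regret, on the range of the trial payoffs, that is restarted every $L$ periods. It also holds for algorithms with a regret bound on every interval, such as EXP3.S with suitable constant parameters [5]. It does not imply that regret in the auction vanishes.

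For $a\in\{0,1\}$ and $y\in[-1,2]$ define
$$W_j(a,y)=\prod_{t\in I_j}\frac{d\mu_{a\iota(b_t),\,y\iota(b_t)}}{dQ_t}(X_t),\qquad F_j=\frac1L\sum_{t\in I_j}\iota(b_t),\qquad \widehat G_a(y)=\frac1J\sum_{j=1}^JW_j(a,y)\,F_j .$$
The curve $\widehat G_a(y)$ estimates how often the player would choose class 1 if that class brought $a$ extra clicks at an extra cost $y$. The curves for $a=1$ and $a=0$ should differ by a horizontal shift of $v$. With $\chi(z)=\min\{1,\max\{0,2z-\tfrac12\}\}$, our estimator is
$$\hat v=\int_{-1}^2\Big(\chi\big(\widehat G_1(y)\big)-\chi\big(\widehat G_0(y)\big)\Big)\,dy .$$

**Theorem 3.** *Under Assumption 3, for every $L$-adaptive algorithm, every market and every $v\in[0,1]$,*
$$\sqrt{\mathbb E\big[(\hat v-v)^2\big]}\le12\,\eta^{-L/2}\sqrt{L/T}.$$

*Proof.* Let $\Gamma_j(d)$ be the expectation of $F_j$ in the trial with advantage $d$, started from the actual history before $I_j$. Let $\Gamma=\frac1J\sum_j\Gamma_j$. This is a random function. By adaptivity,
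$$\Gamma\ge\tfrac34\ \text{ on }[1,2],\qquad\Gamma\le\tfrac14\ \text{ on }[-2,-1].\tag{2}$$

Multiplying by $W_j(a,y)$ replaces $Q_t$ by $\mu_{a\iota(b_t),\,y\iota(b_t)}$ in each period of the window, and leaves the kernels of the algorithm and the market unchanged. The payoff is then distributed as $v\xi_t-\zeta_t+(av-y)\,\iota(b_t)$. By Assumption 1,
$$\mathbb E\big[W_j(a,y)F_j\mid\mathcal G_{(j-1)L}\big]=\Gamma_j(av-y).\tag{3}$$
The weight $W_j$ has conditional mean 1 and is at most $\eta^{-L}$, so its conditional second moment is at most $\eta^{-L}$. Martingale differences are orthogonal, and hence
$$\big\|\widehat G_a(y)-\Gamma(av-y)\big\|_2\le\sqrt{\eta^{-L}/J}.\tag{4}$$

By (2), $\chi\circ\Gamma$ equals 1 on $[1,2]$ and 0 on $[-2,-1]$. Whatever its shape in between,
$$\int_{-1}^2\Big(\chi\big(\Gamma(v-y)\big)-\chi\big(\Gamma(-y)\big)\Big)dy=\int_1^{1+v}\chi\circ\Gamma-\int_{-2}^{v-2}\chi\circ\Gamma=v .$$
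Subtract this identity from the definition of $\hat v$. There are two curves, the interval has length 3, and $\chi$ is 2-Lipschitz. Minkowski's inequality and (4) give $\|\hat v-v\|_2\le12\sqrt{\eta^{-L}/J}$. ∎

**Corollary 2.** *Under Assumption 3, let $p_T=\exp(-\eta^{2L}J/32)$. The event $\{\widehat G_0(-1)-\widehat G_0(1)\ge\frac14\}$ is a test of learning of level $p_T$, and it rejects with probability at least $1-p_T$ for every $L$-adaptive algorithm. Every such algorithm has $K_\infty=\infty$ almost surely.*

*Proof.* The statistic is an average of $J$ terms in $[-\eta^{-L},\eta^{-L}]$. Under $\mathbf Q$, with the record fixed, these terms are independent with mean zero. Under $\mathbb P$ their conditional means average at least $\frac12$, by (2) and (3). The Hoeffding–Azuma inequality gives both bounds. By Lemma 2, $\mathbb P(f_T\le p_T^{-1/2})\le p_T+p_T^{1/2}$. So $K_T\to\infty$ in probability along multiples of $L$, and its almost sure limit is infinite. ∎

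With Gaussian reports that satisfy Assumption 3, adaptive learners thus always fall in the point-identified case of Theorem 2.

### 5.2 Gradient Learners

When the algorithm reacts to each report, a simpler estimator avoids the exponential constant. We return to Assumption 2 and allow $B$ to be an interval; Lemma 1 does not use finiteness of $B$.

Suppose we observe $T+1$ periods. Let $z_t\in[-1,1]$ be any function of $H_{t+1}$, such as the sign of $b_{t+1}-b_t$. Let $\sigma_t^2$ be the smallest eigenvalue of $\Sigma_t$, and define
$$h_t=\sigma_t(X_t-m_t)\Sigma_t^{-1},\qquad (S_1,S_2)=\sum_{t=1}^Tz_th_t,\qquad V(w)=\sum_{t=1}^Tz_t^2\sigma_t^2\,(1,w)\Sigma_t^{-1}(1,w)^\top .$$
Let $Z_t$ be the payoff $U_t(v)$ standardized under $Q_t$, let $\mathcal F_t=\sigma(H_t,X_1,\dots,X_{t-1})$, and let $q_\alpha$ be the $1-\alpha/2$ quantile of the standard normal distribution.

**Theorem 4.** *Under Assumption 2, for every algorithm and every market, the set*
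$$\big\{w\in[0,1]:|S_1+wS_2|\le q_\alpha\sqrt{V(w)}\big\}$$
*contains $v$ with probability at least $1-\alpha$. If $\mathbb E[z_tZ_t\mid\mathcal F_t]\ge\lambda>0$ for all $t$, then with probability at least $1-8\kappa/(\lambda^2T)$ every point of this set is within $(4q_\alpha/\lambda)\sqrt{\kappa/T}$ of $-S_1/S_2$.*

**Remark.** Suppose $U_t(v)$ is a noisy gradient. Projected gradient ascent and mirror ascent move the bid in the direction of $U_t(v)$ unless an endpoint blocks the move. This holds for any positive step sizes and any differentiable strictly convex regularizer. If the mean of $U_t(v)$ is at most $R$ standard deviations from zero, the condition then holds for $z_t=\operatorname{sign}(b_{t+1}-b_t)$ with $\lambda=\varphi(R)$, where $\varphi$ is the standard normal density. This follows from $\mathbb E[Z\,\mathbf 1\{Z>r\}]=-\mathbb E[Z\,\mathbf 1\{Z<r\}]=\varphi(r)$.

*Proof.* Let $e=(v,-1)$. Under $Q_t$ the covariance of $h_t$ with $U_t(v)$ is $\sigma_te$, which is orthogonal to $(1,v)$. So $\langle h_t,(1,v)\rangle$ is independent of $U_t(v)$. By Lemma 1, given the record and the payoffs, $S_1+vS_2$ is normal with mean zero and variance $V(v)$. This proves coverage.

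Under $Q_t$ we also have $\mathbb E[h_t\mid U_t(v)]=\sigma_tZ_t\,e/\|e\|_t$, and $\|e\|_t\le\sigma_t\sqrt{2\kappa}$. Given $\mathcal F_t$ and $U_t(v)$, the variable $z_t$ is independent of $X_t$. Therefore the second coordinate of $z_th_t$ has conditional mean at most $-\lambda/\sqrt{2\kappa}$. Its conditional second moment is at most 1.

By Chebyshev's inequality for martingales, $|S_2|\ge\lambda T/\sqrt{8\kappa}$ except with probability $8\kappa/(\lambda^2T)$. Since $V(w)\le2T$, each $w$ in the set satisfies $|w+S_1/S_2|\le q_\alpha\sqrt{2T}/|S_2|$, which gives the claim. ∎

### 5.3 Lower Bounds

**Theorem 5.** *Let $k\ge20$, $L=16k$ and $T=JL$. There are a market satisfying Assumptions 2 and 3, and an algorithm that is $L$-adaptive at every value, such that the following holds for every estimator, even one that knows the algorithm.*

*(i) For some $v$, the error is at least $2/\sqrt T$ with probability at least $0.3$.*

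*(ii) If $J\le e^{L/128}/6$, then for some $v$ the error is at least $1/2$ with probability at least $1/3$.*

*Proof.* Let $B=\{0,1\}$, let $Q(\cdot\mid b)=N((1,b),I)$, and let $\mu$ be uniform on $[0,1]^2$. In each window the algorithm plays each bid $k$ times and computes $Y$, the total payoff of bid 1 minus that of bid 0. With probability $1/(1+e^{-Y})$ it commits to bid 1 for the other $14k$ periods, and otherwise to bid 0.

In a trial, $Y$ has mean $kd$ and variance at most $k/3$. The algorithm commits to the worse bid with probability at most $4/(3k)+e^{-k/2}\le1/14$. Its expected regret is at most $2(k+k)=L/4$, so it is $L$-adaptive.

In the actual market $Y=vN-D$, where $N\sim N(0,2k)$ and $D\sim N(k,2k)$ are independent and observed. The laws of the data for two values differ only through the commitments. Two Bernoulli laws with log-odds $y$ and $y'$ have Kullback–Leibler divergence at most $(y-y')^2/8$. So the divergence between the laws for $v$ and $w$ is at most
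$$J\cdot\frac{2k(v-w)^2}{8}=\frac{T(v-w)^2}{64}.$$
For $v=0$ and $w=4/\sqrt T$, Pinsker's inequality bounds the total variation distance by $\sqrt{1/8}<0.4$. An estimator then errs by half the distance between the two values with probability at least $0.3$ under one of them. This proves (i).

For any value, the probability of committing to bid 1 in a window is at most $\mathbb E[e^{Y/4}]\le e^{-k/8}$. So each law is within total variation $Je^{-k/8}\le1/6$ of the law in which the algorithm always commits to bid 0. The laws for $v=0$ and $v=1$ are thus within $1/3$ of each other, which proves (ii). ∎

**Remark.** Fix $L$ in this example. Corollary 2 gives a test with $\log(1/p)$ proportional to $T$ that rejects with probability tending to one. When $v=0$, any confidence set that is valid for the values $0$ and $4/\sqrt T$ contains both with probability at least $0.6-2\alpha$. So the order $1/\sqrt{\log(1/p)}$ in Theorem 1 cannot be improved.

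The example also separates the two approaches to inference. Both bids have the same expected clicks, so $\epsilon_T(w)$ does not depend on $w$ and the rationalizable set says nothing about the value. Theorem 3 still recovers it.

## 6 Measuring Regret and Welfare

We return to the two goals of [26]. In the auction of Section 3, let $\mathrm{SW}(\vec v)$ be the expected welfare per query at the observed bids, averaged over the $T$ periods. Let $\mathrm{OPT}(\vec v)$ be the same average when each query is allocated optimally.

**Corollary 3.** *(i) In the setting of Theorem 1, the set $\{\epsilon_T(w):w\in\mathcal C\}$ contains the player's true regret with probability at least $1-\alpha$. Almost surely, it has diameter less than $\delta$ whenever the test rejects.*

*(ii) Suppose each of $n$ advertisers satisfies the hypotheses of Theorem 3. Substituting the estimated values gives estimates of every advertiser's regret, of $\mathrm{SW}$ and of $\mathrm{OPT}$ with root mean squared error at most $12\,\eta^{-L/2}\sqrt{nL/T}$.*

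*Proof.* The function $\epsilon_T$ is 1-Lipschitz, which gives (i) and the claim about regret in (ii). The click probabilities in any allocation sum to at most one, so $\mathrm{SW}$ and $\mathrm{OPT}$ are 1-Lipschitz in the maximum norm. Finally, $\mathbb E[\max_i(\hat v_i-v_i)^2]\le\sum_i\mathbb E[(\hat v_i-v_i)^2]$, and Theorem 3 bounds each term. ∎

Part (i) makes no assumption on how well the player performs. It gives upper as well as lower confidence bounds on regret, so the data can confirm or reject that a player's regret is small.
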